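# Blind extraction of equitable partitions buried in the spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equitable partition of a network can be read off from the outputs of an unknown graph filter when the excitation singles out the block-constant eigenvectors. We ask what happens under white excitation, when these eigenvectors may lie deep inside the spectrum. We consider weighted graphs with $n$ nodes and a fixed number of classes whose remaining eigenvectors are uniformly random. First, we show that $n$ samples are necessary and sufficient for exact recovery, up to logarithmic factors. Second, we give a polynomial-time algorithm that needs $\tilde O(n^{4/3})$ samples, or $\tilde O(n^{3/2})$ for two classes of nearly equal size. It succeeds even when no single sample eigenvector is correlated with the partition. Finally, we prove that both exponents are optimal for tests that are low-degree polynomials in the sample eigenvectors, with arbitrary dependence on the sample eigenvalues.

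**Index terms:** Equitable partitions, topology inference, spectral analysis, sample complexity, statistical-computational gaps

## 1. Introduction

An equitable partition (EP) groups the nodes of a network so that nodes of the same class have the same total connection to every class. It formalizes the idea of node roles and gives an exact reduced description of linear dynamics on the network. An EP with $k$ classes corresponds to $k$ block-constant *structural* eigenvectors.

Scholkemper and Schaub [1] showed how to extract an EP from filtered signals without observing any edge. They point out what separates this task from community detection: structural eigenvectors can occur anywhere in the spectrum. Their recovery guarantee avoids this difficulty by using an excitation that is itself constant on the unknown classes. This lifts the structural eigenvectors to the top of the covariance spectrum.

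An excitation that knows nothing about the classes gives no such help. A structural eigenvalue may then be surrounded by unrelated eigenvalues at distance about $1/n$. We therefore ask: *How many white-noise signals does it take to extract an EP whose eigenvectors are buried in the spectrum?*

**Related work.** Other blind methods for block models [2] and external EPs [3] also rely on a dominant eigenspace. For an exactly known graph, Barucca [4] proposed recognizing a buried structural eigenvector by its fourth moment. Bandeira et al. [5] use equitable plantings and their Gaussian analogues as conjecturally hard instances, adding noise to defeat such methods. Our results locate the amount of sampling noise at which this change occurs.

Our algorithm builds on methods for finding a non-Gaussian vector in a *given* random subspace. Its fourth-order matrix is that of Hopkins et al. [6] and Mao and Wein [7], and its third-order matrix is a tensor unfolding in the sense of [8]. In that problem the first non-Gaussian moment is known to govern the threshold [7, 9]. Here no subspace is given, and we must determine how sampling spreads a structural eigenvector over the spectrum. Such spreading has been studied in other regimes [10, 11], and we use the bootstrap method of local laws [12]. Our lower bound follows the low-degree framework [13] and uses Weingarten calculus [14], as [15] does for invariant tensor problems.

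**Contributions and outline.** For a buried EP we establish the following sample sizes, with logarithmic factors omitted.

| Task | Samples | Result |
|---|---|---|
| Exact recovery, unlimited computation | $n$ | Theorem 1 |
| Polynomial time, $k\ge3$ or two unbalanced classes | $n^{4/3}$ | Theorems 2 and 3 |
| Polynomial time, two equal classes | $n^{3/2}$ | Theorems 2 and 3 |
| Finding a correlated sample eigenvector | at least $n^{2-o(1)}$ | Proposition 1 |

In the two middle rows, the lower bound holds for low-degree tests. The last row is stated for Gaussian edge weights. To our knowledge, this is the first polynomial-time guarantee for a buried EP from white-noise signals, and the first evidence of a computational gap for that problem. All proofs are in the appendix.

## 2. Notation and model

**Matrices.** We write $\circ$ for the entrywise product, $D_x=\operatorname{diag}(x)$, $J=\mathbf 1\mathbf 1^\top$ and $[X,Y]=XY-YX$. The orthogonal projector onto a subspace $W$ is $\Pi_W$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

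**Equitable partitions.** Fix $k\ge2$, $\kappa>0$, $L\ge1$ and $0<\varepsilon\le1/5$, and put $d=k-1$. Constants $c,C$ may depend on these parameters. Let $\mathcal C=\{C_1,\dots,C_k\}$ be a partition with classes of size at least $\kappa n$ and indicator matrix $H$. It is equitable for a symmetric matrix $A$ if $AH=HA^\pi$ for a quotient matrix $A^\pi$. Put
$$U=\operatorname{span}(H),\qquad U_0=U\cap\mathbf 1^\perp,\qquad P=\Pi_U .$$

**Signals.** We replace the block-constant input of [1] by white noise:
$$y=\alpha f(A)x+(1-\alpha)x',\qquad x,x'\sim\mathcal N(0,I_n)\text{ independent}.$$
The power response $\omega=\alpha^2f^2+(1-\alpha)^2$ is unknown, continuous and positive. We subtract from each signal its mean over the nodes. The resulting covariance $\Sigma$ acts on $\mathbf 1^\perp$, which has dimension $N=n-1$, and leaves $U_0$ invariant. Let $z_1,\dots,z_d$ be an orthonormal eigenbasis of $\Sigma$ in $U_0$, with eigenvalues $\gamma_1,\dots,\gamma_d$.

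The sample covariance $\hat\Sigma$ of $s$ independent signals has eigenpairs $(\lambda_i,q_i)$ in $\mathbf 1^\perp$. Throughout, $t=n/s$.

**Graphs.** We assume the following.

1. $AH=HA^\pi$ for a deterministic $A^\pi$. On $U^\perp$, the matrix $A$ has deterministic eigenvalues and a uniformly random eigenbasis.
2. The eigenvalues of $\Sigma$ lie in $[1/L,L]$. Every interval $I$ of length at least $n^{\varepsilon-1}$ contains at most $Ln|I|$ of them.

Our recovery guarantees need only these two conditions. We call the EP **buried** if, in addition, the graph is regular and every interval $I$ of length at least $n^{\varepsilon-1}$ contained in some $[\gamma_j-1/L,\gamma_j+1/L]$ contains at least $n|I|/L$ eigenvalues of $\Sigma$. For a regular graph, the subtracted means carry no information about $\mathcal C$.

The main example is a Gaussian analogue of the colored configuration model used in [1]. Take a GOE matrix with limiting spectrum $[-2,2]$ and condition it on $AH=HA^\pi$, where $A^\pi$ has bounded spectrum. Suppose $\omega$ is smooth and $\omega'\ne0$ on $[-2,2]$. The local semicircle law [12] then gives condition 2 w.h.p., for every $\varepsilon$. The EP is buried if the graph is regular and the other eigenvalues of $A^\pi$ stay in a compact subset of $(-2,2)$. In that case, adding a multiple of $J$ makes all weights positive without changing $\Sigma$.

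**Coarsest partitions.** The coarsest EP of a regular graph is trivial, but the buried case also constrains methods for coarsest EPs. Add $\delta\sum_a a\,\mathbf 1_{C_a}\mathbf 1_{C_a}^\top/|C_a|$ to $A$. The classes now have distinct degrees, so $\mathcal C$ is the coarsest EP. For small enough $\delta$, the law of the samples changes by $o(1)$ in total variation. A method that finds the coarsest EP throughout our model must therefore solve the buried instances.

## 3. Structural eigenvectors and sample eigenvectors

The sampling error $\|\hat\Sigma-\Sigma\|$ is of order $\sqrt t$. The Davis–Kahan theorem therefore confines $z_j$ to a spectral window of width about $\sqrt t$. The true width is only about $t$.

**Proposition 1.** *Let $n\log^3n\le s\le n^{2-2\varepsilon}$ and $\eta_*=n^{-1}\log^4n$. W.h.p., the following hold for all $\eta\in[\eta_*,1]$ and all $j$.*

1. *Every interval of length $\eta$ contains at most $Cn\eta$ sample eigenvalues.*
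2. $\displaystyle\sum_{i:\,|\lambda_i-\gamma_j|>\eta}\langle q_i,z_j\rangle^2\le \frac{Ct\log n}{\eta}.$
3. *If the EP is buried, then* $\displaystyle\max_i\langle q_i,z_j\rangle^2\le \frac{Cs\log^4n}{n^2}.$

A buried structural eigenvector is thus spread over about $n^2/s$ sample eigenvectors. In particular, for $s\le n^{2-2\varepsilon}$, any $k$ sample eigenvectors span a space that is asymptotically orthogonal to $U_0$. This holds even if an oracle selects them.

## 4. Scenario I: Unlimited computation

A partition is equitable exactly when its projector commutes with $A$. This suggests minimizing
$$\Psi(\mathcal C')=\|[\hat\Sigma,P']\|_F^2 ,$$
where $P'$ is the projector onto the vectors that are constant on the classes of $\mathcal C'$.

**Theorem 1.** *If $s\ge n\log^3n$, then w.h.p. $\mathcal C$ is the unique minimizer of $\Psi$ among partitions with $k$ classes. If $s=o(n\log n)$ and $\mathcal C$ is uniformly random with prescribed class sizes, then every estimator based on the centered signals fails w.h.p. to recover it exactly.*

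Exhaustive minimization takes exponential time. However, Theorem 1 reduces efficient recovery to producing a short list of partitions that contains $\mathcal C$.

## 5. Scenario II: Polynomial time

By Proposition 1, a union of $d$ narrow spectral windows gives a subspace $W$ of dimension $\tilde O(n^2/s)$ that nearly contains $U_0$. To locate $U_0$ inside $W$, we use the fact that products of block-constant vectors are block-constant. Products of random vectors, in contrast, lie almost entirely outside $W$.

The entrywise square of $\Pi_W$ detects this difference, except for two equal classes. There $z_1\circ z_1$ is constant, and we use fourth moments. Below, $\operatorname{round}$ replaces entries of at least $1/2$ by $1$ and all others by $0$.

**Algorithm 1 (Window extraction).** The input is $k$ and the signals.

1. Keep at most $n^{8/5}$ signals and let $s$ be their number. Diagonalize $\hat\Sigma$ and set $\eta=t\log^4n$.
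2. For each $d$-tuple of sample eigenvalues, let $W$ be the span of all $q_i$ with $\lambda_i$ within $2\eta$ of a member of the tuple. Put $\Pi=\Pi_W$. If $\dim W\ge d$, perform steps 3–5 for each of
$$M_3=\Pi(\Pi\circ\Pi)\Pi,\qquad M_4=-\Pi(I\circ\Pi)\Pi .$$
3. View the matrix as an operator on $W$. Let $\hat P$ be $J/n$ plus the projector onto the eigenvectors of its $d$ largest eigenvalues.
4. Set $B\leftarrow\operatorname{round}(n\hat P)$. Repeat $B\leftarrow\operatorname{round}((J/n+\Pi)B)$ a total of $\lceil\log n\rceil$ times.
5. If the $k$ most frequent columns of $B$ indicate a partition into nonempty classes, add it to a list.
6. Return a listed partition with the smallest $\Psi$.

The algorithm takes $n^{k+O(1)}$ operations. It needs no knowledge of the filter, the class sizes or the structural eigenvalues.

**Theorem 2.** *There is a constant $C$ such that Algorithm 1 returns $\mathcal C$ w.h.p. if $s\ge n^{3/2}\log^Cn$. If $k\ge3$, or if $k=2$ and $|C_1|/n$ is bounded away from $1/2$, then $s\ge n^{4/3}\log^Cn$ suffices.*

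**Optimality of the exponents.** Compare a buried instance with a *null* graph that has the same spectrum but a uniformly random eigenbasis of $\mathbf 1^\perp$. Under the null, $\Psi$ is w.h.p. bounded below by a positive constant on all partitions with $k$ classes (Appendix 7.2). In the buried instance, $\Psi(\mathcal C)=O(t)$. Efficient recovery would therefore give an efficient test.

The vector $\lambda$ of sample eigenvalues has the same law in both models, so a test must use the eigenvectors. Let $Q=[q_1,\dots,q_N]$, with columns ordered by eigenvalue and given independent random signs. Under the null, $Q$ is uniform and independent of $\lambda$. Write $\mathbb E_0$ and $\operatorname{Var}_0$ for moments under this uniform law.

**Theorem 3.** *Let the EP be buried and uniformly random with prescribed class sizes. Put $\ell=4$ for two equal classes and $\ell=3$ otherwise. Suppose $D=D(n)\ge1$ and*
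$$n\log^3n\le s\le\frac{n^{2-2/\ell}}{D^7\log^5n}.$$
*Then there is an event $\mathcal E$ of probability $1-o(1)$ such that, uniformly over $\lambda$ and over polynomials $T$ of degree at most $D$,*
$$\big|\mathbb E[T(Q)\mid\lambda,\mathcal E]-\mathbb E_0T\big|\le o(1)\sqrt{\operatorname{Var}_0T}.$$

The coefficients of $T$ may depend arbitrarily on $\lambda$. The theorem thus covers polynomials in the entries of any spectral filters of $\hat\Sigma$, however sharp, including traces of powers of $M_3$ and $M_4$. If $s$ is below the threshold by a power of $n$, then $D$ may be a power of $n$.

Working with eigenvectors matters, because low-degree bounds in the matrix entries need not exclude eigenvector tests [16]. Theorem 3 is still a bound for a restricted class of tests. It is evidence of hardness for general algorithms, and such evidence has known exceptions in noiseless problems [17].

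## 6. Conclusion

A buried EP can be extracted exactly and efficiently long before any sample eigenvector resembles it. Low-degree methods nevertheless need polynomially more samples than exhaustive search, with an exponent determined by the class proportions. Our proofs use rotation invariance of the non-structural eigenvectors, and they do not cover sparse or unweighted graphs.

## 7. Appendix

Write $X\prec Y$ if $|X|\le Y\log^Cn$ w.h.p. for some constant $C$. Let $\|X\|_{2,\infty}$ denote the largest row norm. We use the following standard facts [18–20].

**(F1)** For an $n\times r$ standard Gaussian matrix $\Gamma$, we have $\Pr(\|\Gamma\|>\sqrt n+\sqrt r+x)\le e^{-x^2/2}$. If $r\le n$ and $\Lambda$ is fixed and diagonal, then $\|\Gamma^\top\Lambda\Gamma-(\operatorname{tr}\Lambda)I\|\prec\sqrt{nr}\,\|\Lambda\|$. Also, $\|\hat\Sigma-\Sigma\|=O(\sqrt t)$ w.h.p. for $s\ge n$.

**(F2)** Let $S,S'$ be independent diagonal matrices of random signs. For $X,Y$ with $n$ rows and at most $n$ columns, the matrix Khintchine inequality gives
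$$\mathbb E\|X^\top SY\|\le C\sqrt{\log n}\,\big(\|X\|_{2,\infty}\|Y\|+\|X\|\|Y\|_{2,\infty}\big).$$
If $K$ has zero diagonal, decoupling gives $\mathbb E\|X^\top SKSX\|\le4\,\mathbb E\|X^\top SKS'X\|$.

**(F3)** Independent centered symmetric matrices $X_i$ of size $n^{O(1)}$ and norm at most $b$ satisfy $\|\sum X_i\|\prec\|\sum\mathbb EX_i^2\|^{1/2}+b$. We apply this to polynomials in Gaussian vectors $g_i\in\mathbb R^r$ after truncating to $||g_i|^2-r|\le\sqrt r\log^2n$. The truncation errors are smaller than every power of $n$.

**(F4)** A function of a uniform orthonormal $r$-frame in $\mathbb R^n$, $r<n$, that is 1-Lipschitz in Frobenius norm differs from its mean by $\prec n^{-1/2}$.

We also use a symmetry of the model. The law of $\hat\Sigma$ is invariant under orthogonal maps that fix $U$ pointwise. If a random vector $v$ has this invariance, its $U^\perp$-component points in a uniform direction. Its $U$-component is constant on classes of size at least $\kappa n$. Hence w.h.p.
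$$\|v\|_\infty\le C|v|\sqrt{\log n/n}.\tag{1}$$

### 7.1 Proof of Proposition 1

Condition on $\Sigma$. By (F1), we may assume that all $\lambda_i$ lie in $[1/(2L),2L]$. For $w=x+\mathrm i\eta$ with $x\in[0,2L]$ and $\eta\in[\eta_*,1]$, define
$$G=(\hat\Sigma-w)^{-1},\qquad m=\frac1n\operatorname{Im}\operatorname{tr}G,\qquad\zeta=\frac1s\sum_i\frac{\lambda_i}{\lambda_i-w}.$$
Then $\operatorname{Im}\zeta\asymp tm$. At most $2n\eta m$ sample eigenvalues lie within $\eta$ of $x$.

**An equation for the resolvent.** Let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue $\tau_v$. Let $\mu_i$ be the eigenvalues of the compression of $\hat\Sigma$ to $v^\perp$. The $v$-coordinates of the samples are independent of their other coordinates. The Schur complement formula therefore gives
$$\frac1{G_{vv}}=v^\top\hat\Sigma v-w-\frac{\tau_v}s\sum_i\frac{\mu_ig_i^2}{\mu_i-w},$$
where the $g_i$ are independent standard normals given the $\mu_i$.

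By interlacing, $\sum_i\mu_i/(\mu_i-w)=s\zeta+O(1/\eta)$ and $\sum_i|\mu_i-w|^{-2}\le nm/\eta+O(\eta^{-2})$. Bernstein's inequality yields
$$\frac1{G_{vv}}=\tau_v(1-\zeta)-w+e_v,\tag{2}$$
where
$$|e_v|\le Ct\log n\Big(\sqrt{\frac m{n\eta}}+\frac1{n\eta}\Big)+C\sqrt{\frac{\log n}s}=o(t)(1+m).$$
A union bound over a polynomially fine grid makes this simultaneous for all $w$ and all $v$ in an eigenbasis containing the $z_j$.

Suppose $|\zeta|\le1/2$ and $m$ is bounded below by a positive constant. Put $\eta'=\eta+tm$ and $x'=x/(1-\operatorname{Re}\zeta)$. Then $e_v=o(\eta')$. Inverting (2) and summing imaginary parts gives
$$m\asymp\frac1n\sum_v\frac{\eta'}{(\tau_v-x')^2+\eta'^2}.\tag{3}$$
For large $n$, the implied constants depend only on $L$. Since $\eta'\ge n^{\varepsilon-1}$, condition 2 then bounds $m$ by a constant $m_+(L)\ge1$.

**Part 1.** As functions of $\eta$, the quantity $\eta m$ increases and $m/\eta$ decreases. Halving $\eta$ therefore changes $m$ by a factor of at most two.

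Start at $\eta=1$, where $m\le1$, and halve repeatedly, ending at $\eta_*$. If $m\le m_+$ at all previous heights, then $m\le2m_+$ at the current one. Counting eigenvalues in dyadic intervals around $x$ gives
$$|\zeta|=O(t\log n)=o(1).\tag{4}$$
Either $m<1$, or (3) applies. In both cases $m\le m_+$, which closes the induction. This proves part 1, and shows that (4) and $e_v=o(t)$ hold for all $w$.

**Part 2.** Take $v=z_j$ and $x=\gamma_j$. Then (2) reads $1/G_{vv}=-\mathrm i\eta+O(t\log n)$. We may assume that $\eta$ exceeds a large multiple of $t\log n$, since the claim is otherwise trivial. Then
$$\sum_i\langle q_i,z_j\rangle^2\frac{(\lambda_i-\gamma_j)^2}{(\lambda_i-\gamma_j)^2+\eta^2}=1-\eta\operatorname{Im}G_{vv}=O\Big(\frac{t\log n}\eta\Big).$$
The fraction is at least $1/2$ when $|\lambda_i-\gamma_j|>\eta$.

**Part 3.** Let $|x-\gamma_j|\le1/(2L)$. By (4), $x'=x+o(1)$. For a buried EP, (3) therefore gives $m\ge m_-(L)>0$ whenever it applies. Choose $m_-$ small enough that this bound also holds at $\eta=1$. After each halving we have $m\ge m_-/2$, so (3) applies and restores $m\ge m_-$.

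The imaginary part of (2) now gives $|G_{z_jz_j}|\le C/t$. For $|x-\gamma_j|>1/(2L)$, the real part gives $|G_{z_jz_j}|\le C$. Thus
$$\langle q_i,z_j\rangle^2\le\eta_*\operatorname{Im}G_{z_jz_j}(\lambda_i+\mathrm i\eta_*)\le C\eta_*/t.\qquad\square$$

### 7.2 Proof of Theorem 1

Extend $\Sigma$ and $\hat\Sigma$ by zero on $\mathbf 1$. For a competing partition, let $U'$ be the range of $P'$ and put $\Delta=P'-P$.

**Other partitions are far from equitable.** Fix a unit vector $x\in U^\perp$ and $\gamma\in[0,L]$. By condition 2, at least $n/3$ eigenvalues of $\Sigma$ on $U^\perp$ have distance at least $1/(4L)$ from $\gamma$. In the eigenbasis, $x$ is uniform on the sphere. Hence
$$\Pr\big(|(\Sigma-\gamma)x|\le\delta\big)\le(C\delta)^{n/3}.$$
Take a small constant $\delta$. Apply a union bound over the at most $k^n$ partitions, and over nets of constant size for $\gamma$ and for the unit sphere of $(I-P)U'$. W.h.p., $|(\Sigma-\gamma)x|\ge c|x|$ for all partitions, all $x\in(I-P)U'$ and all $\gamma\in[0,L]$.

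Choose an orthonormal basis $z'_j$ of $U'\cap\mathbf 1^\perp$ that diagonalizes the compression of $\Sigma$, with eigenvalues $\gamma'_j$. Since $\Sigma$ commutes with $P$,
$$\|[\Sigma,\Delta]\|_F^2=2\sum_j|(\Sigma-\gamma_j')z_j'|^2\ge2c^2\|(I-P)P'\|_F^2=c^2\|\Delta\|_F^2.$$
By (F1), $\|[\hat\Sigma,\Delta]\|_F\ge(c/2)\|\Delta\|_F$. The first inequality above also applies with $U=\operatorname{span}(\mathbf 1)$, which proves the claim about the null graph in Section 5.

**The sampling error cannot compensate.** With $Y=[\hat\Sigma,[\hat\Sigma,P]]$,
$$\Psi(\mathcal C')-\Psi(\mathcal C)=\|[\hat\Sigma,\Delta]\|_F^2+2\langle\Delta,Y\rangle .$$
The symmetric matrix $Y$ has rank at most $3k$ and norm $O(\sqrt t)$. Applying (1) to its eigenvectors gives $\max|Y_{ij}|=O(\sqrt t\log n/n)$.

We claim that $\sum_{ij}|\Delta_{ij}|\le2n\|\Delta\|_F^2$. If $i,j$ share a class in exactly one of the two partitions, then $|\Delta_{ij}|\ge1/n$, so $|\Delta_{ij}|\le n\Delta_{ij}^2$. The other nonzero entries of row $i$ are all equal, and the row sums to zero. Their total absolute value is therefore at most that of the entries of the first kind. This proves the claim.

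Consequently $|\langle\Delta,Y\rangle|\le C\sqrt t\log n\,\|\Delta\|_F^2=o(\|\Delta\|_F^2)$, and $\mathcal C$ is the unique minimizer.

**Lower bound.** Draw $\mathcal C$ and $A$ from the model. Swap uniformly chosen nodes $i\in C_1$ and $j\in C_2$, obtaining a uniform partition with indicator matrix $H'$. The normalized columns of $H$ and $H'$ differ by $O(n^{-1/2})$. A product $O$ of at most $k$ plane rotations therefore satisfies $OH=H'$ and $\|O-I\|_F^2=O(1/n)$.

The graph $OAO^\top$ follows the model for $H'$. Generate the signals from it, and reveal $\mathcal C$, $A$ and $i$ to the estimator. For each of the at least $\kappa n$ values of $j$, the samples have Kullback–Leibler divergence $O(s/n)$ from $\mathcal N(0,\Sigma)^{\otimes s}$. By Fano's inequality, the success probability is at most $(Cs/n+\log2)/\log(\kappa n)=o(1)$. $\square$

### 7.3 Entrywise products of a random projector

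**Lemma 1.** *Let $F\ni\mathbf 1$ be a fixed subspace of bounded dimension whose unit vectors satisfy $\|f\|_\infty\prec n^{-1/2}$. Let $R$ be a uniform $r$-dimensional subspace of $F^\perp$, where $1\le r\le n^{2/3}$. Put $\theta=\sqrt{r/n}$.*

*(a) For a fixed vector $x$ and a fixed diagonal matrix $\Lambda$,*
$$|\Pi_Rx|\prec\theta|x|,\qquad\big\|\Pi_R\big(\Lambda-\tfrac{\operatorname{tr}\Lambda}nI\big)\Pi_R\big\|\prec\theta\|\Lambda\|.$$

*(b) If $\delta\to0$, then w.h.p. $|\Pi_R\xi|=o(|\xi|)$ uniformly over vectors with at most $\delta n$ nonzero entries.*

*(c) There is a number $\beta=\beta(n,r)$ such that, uniformly over unit vectors $u\in(F\oplus R)\cap\mathbf 1^\perp$,*
$$n\,u^\top(\Pi_R\circ\Pi_R)u-\beta\prec r^{3/2}/n+\theta .$$

*(d) If $r\le\sqrt n$, then uniformly over the same vectors,*
$$n\,u^\top(I\circ\Pi_R)u-r-2|\Pi_Ru|^2\prec r/\sqrt n .$$

*Proof.* Let $\Gamma$ be an $n\times r$ Gaussian matrix with rows $g_i$. Put $O=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ and $\Pi'=OO^\top$, and realize $R$ as $(I-\Pi_F)\operatorname{span}(\Gamma)$. By (F1),
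$$\|\Gamma^\top\Gamma/n-I\|\prec\theta,\qquad\|\Pi_FO\|\prec\theta,\qquad\|\Pi_R-\Gamma\Gamma^\top/n\|\prec\theta .$$
Part (a) now follows from (F1). So does (b), by a union bound over the $e^{o(n)}$ possible supports.

**Replacing $\Pi_R$ by $\Pi'$.** For a fixed unit $f\in F$, the component of $\Pi'f$ along $f$ is $\prec\theta^2$. The remainder has length $\prec\theta$ and a uniform direction in $f^\perp$. Thus $\|\Pi'f\|_\infty\prec\theta/\sqrt n$.

Decomposing $F+\operatorname{span}(\Gamma)$ in two ways gives $\Pi_R-\Pi'=\Pi_{(I-\Pi')F}-\Pi_F$. This is a sum of boundedly many matrices $xy^\top$ with $\|x\|_\infty\|y\|_\infty\prec\theta/n$. Since $(xy^\top)\circ M=D_xMD_y$, replacing $\Pi_R$ by $\Pi'$ in the entrywise products of (c) and (d) costs $\prec\theta$.

Write $u=f+Ox$ with $f\in F$, and put $e=\mathbf 1/\sqrt n$. Then
$$|f|,|x|\le2,\qquad|x|^2-|\Pi_Ru|^2\prec\theta^2,\qquad\langle f,e\rangle=-\langle Ox,e\rangle\prec\theta.\tag{5}$$

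**Part (c).** By symmetry, $\mathbb E(\Pi'\circ\Pi')=(\beta/n)I+bJ$ for some numbers $\beta=O(r^2/n)$ and $b$. Beta tail bounds and polarization give $\max_{ij}|\Pi'_{ij}-\theta^2\delta_{ij}|\prec\sqrt r/n$. The diagonal of $\Pi'\circ\Pi'-\mathbb E(\Pi'\circ\Pi')$ is therefore $\prec r^{3/2}/n^2$, which is within the allowed error.

Let $K$ be the off-diagonal part of this centered matrix. Since $u\perp\mathbf 1$, it remains to bound $n\,u^\top Ku$. We first show
$$\max|K_{ij}|\prec\frac r{n^2},\qquad\|K\|\prec\frac{\sqrt r}n,\qquad|Kf_0|\prec\frac r{n^{3/2}}\quad\text{for a fixed unit }f_0\perp\mathbf 1.\tag{6}$$
The first bound follows from the entry bound above. For the third, permutation invariance gives $\mathbb E|Kf_0|^2\le\mathbb E\|K\|_F^2/(n-1)=O(r^2/n^3)$.

For the second, row $i$ of $\Pi'\circ\Pi'$ sums to $\Pi'_{ii}$, so $|Ke|\prec\sqrt r/n$. Uniformly over unit vectors $a\perp\mathbf 1$,
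$$a^\top(\Pi'\circ\Pi')a=\|O^\top D_aO\|_F^2\le\frac C{n^2}\Big\|\sum_ia_i(g_ig_i^\top-I)\Big\|_F^2\prec\frac{n+r^2}{n^2}.$$
The last step applies (F3) to the outer products of the vectors $\operatorname{vec}(g_ig_i^\top-I)$, which have covariance at most $2I$ and norm $\prec r$. Since $r\le n^{2/3}$, this proves (6).

We now bound the three terms of $u^\top Ku=f^\top Kf+2x^\top O^\top Kf+x^\top O^\top KOx$.

*First term.* For a fixed unit $f\in F$, the map $O\mapsto\|O^\top D_fO\|_F^2$ has Lipschitz constant at most $4\sqrt r\|f\|_\infty^2\prec\sqrt r/n$. By (F4) and polarization, $n f^\top Kf\prec\theta+r^{3/2}/n$ uniformly over bounded $f\in F$.

*Second term.* Changing the signs of rows of $O$ leaves $K$ unchanged. So $(O,K)$ and $(SO,K)$ have the same law. For a fixed vector $f$,
$$\mathbb E_S|O^\top SKf|^2=\sum_i\Pi'_{ii}(Kf)_i^2\prec\theta^2|Kf|^2 .$$
Apply this to $e$ and to a basis of $F\cap\mathbf 1^\perp$. By (6), every $f$ satisfying (5) has
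$$|O^\top Kf|\prec\theta\Big(\frac r{n^{3/2}}+\theta\frac{\sqrt r}n\Big)=\frac{2r^{3/2}}{n^2}.$$

*Third term.* By the same symmetry and decoupling, it suffices to bound $\mathbb E_{S,S'}\|O^\top SY\|$ with $Y=KS'O$. By (F2) and (6),
$$\mathbb E_{S'}\|Y\|\prec\|K\|_{2,\infty}+\theta\|K\|\prec r/n^{3/2}.$$
Row $i$ of $Y$ is a randomly signed sum of vectors whose squared norms total $\sum_jK_{ij}^2\Pi'_{jj}\prec r^3/n^4$. Hoeffding's inequality and a union bound give $\mathbb E_{S'}\|Y\|_{2,\infty}\prec r^{3/2}/n^2$. A second use of (F2), followed by Markov's inequality, gives $\|O^\top KO\|\prec r^{3/2}/n^2$. This proves (c).

**Part (d).** The Sherman–Morrison formula and the law of an inverse Wishart quadratic form give $\Pi'_{ii}=|g_i|^2/(|g_i|^2+\chi_i)$, where $\chi_i$ is chi-squared with $n-r$ degrees of freedom. Hence $\max_i|n\Pi'_{ii}-|g_i|^2|\prec r/\sqrt n$.

Put $\Lambda=\operatorname{diag}(|g_i|^2-r)$. The matrices $(|g_i|^2-r)g_ig_i^\top$ have mean $2I$, second moment of norm $O(r^2)$, and norm $\prec r^{3/2}$. By (F3), $\|\Gamma^\top\Lambda\Gamma/n-2I\|\prec r/\sqrt n$. The same bound follows for $O^\top\Lambda O-2I$.

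For a fixed unit $f\in F$, independence gives
$$\mathbb E|\Gamma^\top\Lambda f|^2/n=O(r^2/n),\qquad\mathbb E(f^\top\Lambda f)^2=2r\sum_if_i^4\prec r/n .$$
Markov's inequality and (5) complete the proof. $\square$

### 7.4 Proof of Theorem 2

By Theorem 1, it suffices to show that $\mathcal C$ enters the list. Consider the tuple whose $j$-th member is the sample eigenvalue nearest to $\gamma_j$. Proposition 1 and (1) give
$$\dim W\le C\frac{n^2}s\log^4n,\qquad|z_j-\Pi z_j|^2=O(\log^{-3}n),\qquad\|z_j-\Pi z_j\|_\infty=o(n^{-1/2}).\tag{7}$$

Put $V=\Pi U_0$, $F=U+V$ and $R=W\cap U^\perp$. Then $W=V\oplus R$ and $R\perp F$. By (7), $V$ has an orthonormal basis $v_j$ with $\|v_j-z_j\|_\infty=o(n^{-1/2})$. By (1), $F$ satisfies the hypothesis of Lemma 1.

Given $V$ and $r=\dim R$, rotation invariance makes $R$ uniform in $F^\perp$. Thus Lemma 1 applies, and its conclusions are trivial if $r=0$. For large $C$, the error in (c) is $o(1)$ when $s\ge n^{4/3}\log^Cn$. The error in (d) is $o(1)$ when $s\ge n^{3/2}\log^Cn$.

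**The matrix $M_3$.** For a unit vector $u\in W$,
$$n\,u^\top M_3u=n\|\Pi D_u\Pi\|_F^2=n\sum_{j,l}\langle u,v_j\circ v_l\rangle^2+2n\sum_j|\Pi_RD_{v_j}u|^2+n\,u^\top(\Pi_R\circ\Pi_R)u .$$
The matrix $\sqrt nD_{v_j}$ has bounded norm and trace zero, so the middle term is $o(1)$ by (a). Therefore, uniformly in $u$,
$$n\,u^\top M_3u=\beta+\psi(u)+o(1),\qquad\psi(u)=n\sum_{j,l}\langle u,z_j\circ z_l\rangle^2 .$$
Since $z_j\circ z_l\in U$ and $u\perp\mathbf 1$, the value $\psi(u)$ depends only on the projection of $u$ onto $U_0$.

For $k\ge3$, the form $\psi$ is positive definite on $U_0$. Indeed, if $u\in U_0$ and $\psi(u)=0$, then $u\circ g$ is constant for every $g\in U_0$. Choose $g$ supported on exactly two classes. The constant is then zero, so $u$ vanishes on those two classes. They were arbitrary, so $u=0$. Compactness of the set of class proportions gives $\psi(u)\ge c|u|^2$ on $U_0$.

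For $k=2$ and $p=|C_1|/n$, direct calculation gives $\psi(z_1)=(1-2p)^2/(p(1-p))$.

Whenever $\psi$ is bounded below on the unit sphere of $U_0$, the Davis–Kahan theorem applied to $nM_3$ on $W$ gives $\|\hat P-P\|_F=o(1)$.

**The matrix $M_4$.** It remains to treat $k=2$ with $\psi(z_1)\le1$. Write $u=xv_1+u_R$ with $u_R\in R$. Apply (d), apply (a) with $\Lambda=nD_{v_1}^2$, and use $n\sum_i z_{1,i}^4=1+\psi(z_1)$. This gives
$$-n\,u^\top M_4u=(1+\psi(z_1))x^2+|u_R|^2+r+2|u_R|^2+o(1)=r+3-(2-\psi(z_1))x^2+o(1).$$
Again $\|\hat P-P\|_F=o(1)$.

**Rounding.** The entries of $nP$ are either zero or at least one. The initial $B$ therefore differs from $HH^\top$ in $o(n^2)$ entries. For some $\delta\to0$, all but $\delta n$ columns have the form $h+\xi$, where $h$ is the correct class indicator and $\xi$ has at most $\delta n$ nonzero entries, each $\pm1$.

By (7), $\|(J/n+\Pi)h-h\|_\infty=o(1)$. By (b) and $\|v_j\|_\infty=O(n^{-1/2})$, we have $|(J/n+\Pi)\xi|=o(|\xi|)$ uniformly in $\xi$. Each error after rounding requires an entry of $(J/n+\Pi)\xi$ of magnitude at least $1/4$. Each round therefore divides the number of errors in such a column by at least three.

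After $\lceil\log n\rceil$ rounds these columns are exact. Each class indicator occurs at least $(\kappa-\delta)n$ times, and any other column at most $\delta n$ times. Hence $\mathcal C$ enters the list. $\square$

### 7.5 Proof of Theorem 3

Let $Z=[z_1,\dots,z_d]$ and $\Phi=Q^\top Z$, with columns $\varphi_1,\dots,\varphi_d$. Define
$$\mathcal E=\{\max\Phi_{ij}^2\le\rho\},\qquad\rho=Cs\,n^{-2}\log^4n .$$
This event holds w.h.p. by Proposition 1. Below, $\mathbb E$ is conditional on $\lambda$ and $\mathcal E$. The symmetries of the model give three facts:

- The rows of $Z$ are a uniform permutation of a fixed list, independently of $(\lambda,\Phi)$.
- The law of $\Phi$ is invariant under sign changes of its rows.
- Given $\lambda,Z,\Phi$, the matrix $Q$ is uniform among isometries $\mathbb R^N\to\mathbf 1^\perp$ with $Q\Phi=Z$.

The hypothesis implies $D\le n^{1/14}$. We identify $\mathbf 1^\perp$ with $\mathbb R^N$ when integrating over $Q$.

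**Null moments.** For a perfect matching $\sigma$ of $2j$ tensor slots, let $\delta_\sigma$ be the corresponding product of identity matrices. Odd moments of $Q$ vanish, and the Weingarten formula [14] states
$$\mathbb E_0Q^{\otimes2j}=\sum_{\sigma,\pi}\operatorname{Wg}(\sigma,\pi)\,\delta_\sigma\delta_\pi^\top,\tag{8}$$
where $\operatorname{Wg}$ is the inverse of the Gram matrix of the $\delta_\sigma$. That Gram matrix is nonnegative, with diagonal $N^j$ and row sums $N(N+2)\cdots(N+2j-2)$. For $j\le D$, a Neumann series shows that $N^j\operatorname{Wg}-I$ has absolute row sums $O(D^2/N)=o(1)$.

Write $T=\sum_{j=0}^DT_j$ with $T_j=\langle\Theta_j,Q^{\otimes j}\rangle$. We may take $\Theta_j$ *traceless*, meaning that contracting any two row slots or any two column slots gives zero. Indeed, the complementary tensors are sums of terms with an identity matrix in two such slots, and orthogonality of $Q$ lowers their degree. We may also take $\Theta_j$ invariant under simultaneous permutations of its row and column slots.

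Expand $\mathbb E_0T_jT_{j'}$ by (8). Only matchings that join every slot of $\Theta_j$ to a slot of $\Theta_{j'}$ contribute. So the $T_j$ are orthogonal. For $j=j'$, each contraction has magnitude at most $|\Theta_j|^2$, and it equals $|\Theta_j|^2$ when $\sigma=\pi$. Hence
$$\operatorname{Var}_0T=\sum_{j\ge1}\mathbb E_0T_j^2,\qquad\mathbb E_0T_j^2\ge\tfrac12n^{-j}|\Theta_j|^2.\tag{9}$$

**Planted moments.** Write $Q=Z\Phi^\top+Q'$, where $Q'$ is a uniform isometry between the orthogonal complements of the two frames. Expand $Q^{\otimes j}$ and apply (8) to $Q'$ in dimension $N-d$. Each matched pair carries $I-ZZ^\top$ or $I-\Phi\Phi^\top$. The identity terms vanish against $\Theta_j$, leaving
$$\mathbb E[T_j\mid Z,\Phi]=\sum_{a,b\in[d]^j}w_{ab}\langle\Theta_j,z_a\otimes\varphi_b\rangle .$$
Here $z_a=z_{a_1}\otimes\cdots\otimes z_{a_j}$, and $\varphi_b$ is defined likewise.

The weights are deterministic and satisfy $\sum|w_{ab}|\le2(2d)^j$. To see this, note that there are at most $2^j$ choices of the slots carrying $Q'$. For each choice, the Weingarten coefficients have total absolute value at most $2$, and each multiplies $d^j$ terms.

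Let $X^\circ$ denote the traceless part of a tensor on $\mathbf 1^\perp$. Independence of $Z$ and $\Phi$ gives
$$|\mathbb ET_j|\le2(2d)^j\,|\Theta_j|\,\max_a|(\mathbb Ez_a)^\circ|\,\max_b|\mathbb E\varphi_b|.\tag{10}$$

**The spectral factor.** Let $\Phi'$ be an independent copy of $\Phi$. Each $\langle\varphi_l,\varphi'_l\rangle$ is a randomly signed sum whose squared coefficients total at most $\rho$. The Hölder and Khintchine inequalities give
$$|\mathbb E\varphi_b|^2=\mathbb E\prod_{h=1}^j\langle\varphi_{b_h},\varphi'_{b_h}\rangle\le(j\rho)^{j/2}.\tag{11}$$

**The partition factor.** Let $X_i\in\mathbb R^d$ be row $i$ of $\sqrt nZ$. These vectors are bounded, with empirical mean zero and empirical covariance $I$. For two equal classes, their third moment also vanishes. Thus the monic Hermite polynomials satisfy
$$\sum_i\operatorname{He}_\nu(X_i)=0\qquad\text{for }1\le|\nu|<\ell .$$
They also satisfy $|\operatorname{He}_\nu(X_i)|\le(C\sqrt j)^{|\nu|}$ for $|\nu|\le j$.

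Each entry of $n^{j/2}z_a$ is a monomial $\prod_iX_i^{\nu_i}$. Replace it by $\prod_i\operatorname{He}_{\nu_i}(X_i)$, and call the resulting tensor $\mathsf H_a$. By Wick's expansion, this adds only terms containing an identity matrix in two slots. Therefore $|(\mathbb Ez_a)^\circ|\le n^{-j/2}|\mathbb E\mathsf H_a|$.

Consider an entry in which $p$ distinct nodes occur fewer than $\ell$ times and $p'\le j/\ell$ nodes occur at least $\ell$ times. Each of the $p$ nodes contributes a factor that sums to zero over the list. Condition on the other rows occurring in the entry. The mean of this factor is then minus the sum of its values at those rows, divided by the number of remaining rows.

This step merges the factor into another one. It gains a factor of at most $2j/n$ and uses up at most two zero-sum factors. Repeating it bounds the expectation of the entry by $(C\sqrt j)^j(2j/n)^{p/2}$.

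There are at most $j^j$ patterns of coincidences among the $j$ indices, and each accounts for at most $n^{p+p'}$ entries. Summing squares gives
$$|(\mathbb Ez_a)^\circ|^2\le n^{-j}\big(Cj^3n^{1/\ell}\big)^j.\tag{12}$$

**Conclusion.** Combining (9)–(12), for $1\le j\le D$,
$$(\mathbb ET_j)^2\le\vartheta^j\,\mathbb E_0T_j^2,\qquad\vartheta=CD^{7/2}n^{1/\ell}\sqrt\rho=O(\log^{-1/2}n).$$
The Cauchy–Schwarz inequality now gives
$$|\mathbb ET-\mathbb E_0T|^2\le\frac{\vartheta}{1-\vartheta}\operatorname{Var}_0T.\qquad\square$$
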